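# The threshold $\sigma=\frac12\log r$ for centrally started finite-barrier interior-point methods for the Cartesian $P_*(\kappa)$-SCLCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the parameter $\sigma$ of the finite barrier can be in large-update interior-point methods for the Cartesian $P_*(\kappa)$-linear complementarity problem over symmetric cones of rank $r$. The method is started on the central path, the update factor is fixed, and the proximity threshold is at most $r$. The existing analysis requires $\sigma\ge 2\log r+O(1)$. We show that the worst-case threshold for the default step size is $\frac12\log r+O(1)$, uniformly in $\kappa$. Above it the known iteration bound holds, even when the level sets of the barrier reach the boundary. Below it the iterates can leave the interior of the cone. For $1\le\sigma\le\frac12\log r+O(1)$, the best worst-case iteration count over all step-size rules is $\Theta((1+2\kappa)\sigma e^{-\sigma}r\log\frac r\varepsilon)$. The matching example has one $2\times2$ semidefinite block. On the nonnegative orthant, for fixed $\kappa$, we locate the threshold up to an additive term $\log\log\log r+O(1)$.

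**MSC:** 90C33; 90C51

**Keywords:** interior-point methods; linear complementarity problem; Cartesian $P_*(\kappa)$-property; finite barrier; lower bound

## 1 Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a product of simple Euclidean Jordan algebras, with total rank $r$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Given a linear map $\mathcal A$ on $\mathcal V$ and $q\in\mathcal V$, the linear complementarity problem over symmetric cones (SCLCP) asks for
$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad x\circ s=0 .$$
It is a Cartesian $P_*(\kappa)$-SCLCP if, for every $x\in\mathcal V$, the numbers $p_j=\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle$ satisfy
$$(1+4\kappa)\sum_{p_j>0}p_j+\sum_{p_j<0}p_j\ge0. \tag{1}$$
The case $\kappa=0$ is the monotone problem. Kojima *et al.* [1] introduced this class on the orthant, and Luo and Xiu [2] developed interior-point methods (IPMs) for it on symmetric cones.

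Bai *et al.* [3] proposed an IPM for linear optimization based on the finite kernel function
$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{\sigma(1-t)}-1}{\sigma},\qquad\sigma\ge1 .$$
El Ghami *et al.* [4] generalized this function. Wang *et al.* [5] extended the method to the Cartesian $P_*(\kappa)$-SCLCP and obtained the large-update bound
$$O\Big((1+2\kappa)\sqrt r\,\log r\,\log\frac r\varepsilon\Big). \tag{2}$$

The factor $\log r$ in (2) is the parameter $\sigma$. Since $\psi(0)<e^\sigma/\sigma$, a decrease of the barrier function does not by itself keep the iterates away from the boundary. The remedy in [3, 5] is to assume $\sigma\ge1+2\log(1+L)$, where $L=\Theta(r)$ bounds the barrier values that occur. The relevant level set then avoids the boundary. An argument of this kind needs $\psi(0)>L$, so it cannot work below $\sigma=\log r$ for large $r$.

Several limitations of other IPMs are known. Todd and Ye [6] and Allamigeon *et al.* [7] proved iteration lower bounds for logarithmic barrier methods in linear optimization. Muramatsu and Vanderbei [8] used a small semidefinite problem to show that some primal-dual affine-scaling methods fail. In the positive direction, Ma *et al.* [9] recently gave an IPM on the orthant that reduces the duality gap by a constant factor in $O(\min\{\sqrt r(1+\kappa),r^{9/8}\sqrt{1+\kappa}\})$ iterations. These results do not say how far $\sigma$ can be lowered, or whether lowering it improves (2).

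In this paper we answer both questions for a start on the central path. Fix the update parameter $\theta$, let the proximity threshold satisfy $1\le\tau\le r$, and let $r$ be large. The constants below depend only on $\theta$, unless stated otherwise.

- With the default step size of [5], the condition $\sigma\ge6+\frac12\log L$ suffices for every Cartesian $P_*(\kappa)$-SCLCP (Theorem 6.1). At this value of $\sigma$, the height $\psi(0)=O(\sqrt r/\log r)$ is far below the barrier values of order $r$ that occur.
- If $\sigma\le\frac12\log r-C$, the default step can leave the interior of the cone (Theorem 6.8). Consequently, no choice of $\sigma$ improves the order of (2) for that algorithm (Corollary 6.9).
- For $1\le\sigma\le\frac12\log r+O(1)$, a damped step needs $O((1+2\kappa)\sigma e^{-\sigma}r\log\frac r\varepsilon)$ iterations, and no step-size rule does better in the worst case (Corollary 6.7). At the threshold, every factor of (2) is therefore necessary, whatever step sizes are used.
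- The preceding lower bounds use the cone $\mathbf S^2_+\times\mathbf R^{r-2}_+$. On the orthant, the default step can fail when $\sigma\le\frac12\log r-\log\log\log r-C$, where $C$ also depends on $\kappa$ (Theorem 6.10).

For the upper bounds we replace the level set by a family of inequalities, one for each level below which eigenvalues might accumulate. The idea is in the spirit of De Giorgi's truncation method for elliptic equations. For the main lower bound we construct a problem on which the algorithm reduces exactly to a recursion in two scalars.

Section 2 collects two trace inequalities, and Section 3 introduces the test functions. Section 4 recalls the algorithm, and Section 5 analyzes one step. The upper and lower bounds are proved in Section 6. Section 7 contains closing remarks.

We write $\mathbf e$ for the identity of $\mathcal V$, $\|\cdot\|$ for the Frobenius norm, $\mathbf S^2$ for the real symmetric $2\times2$ matrices, and $(t)_+=\max\{t,0\}$. Scalar functions act on $\mathcal V$ through eigenvalues. Throughout,
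$$\omega=1+2\kappa,\qquad R=\frac{e^\sigma}{\sigma},\qquad E(t)=e^{\sigma(1-t)},\qquad g(t)=-\psi'(t)=E(t)-t .$$

## 2 Preliminaries

We refer to [10] for Euclidean Jordan algebras. A continuously differentiable function $\phi$ on $(0,\infty)$ is *exponentially convex* if $\phi(e^z)$ is convex in $z$, that is, if $t\phi'(t)$ is nondecreasing. The use of this property in IPMs goes back to Peng *et al.* [11]. Both parts of the next lemma are standard; see [12] for (i) in the case of kernel functions.

**Lemma 2.1** *Let $a,b\in\operatorname{int}\mathcal K$.*

(i) *If $\phi$ is exponentially convex and $P$ is the quadratic representation, then*
$$\operatorname{tr}\phi\big((P(a)^{1/2}b)^{1/2}\big)\le\tfrac12\big(\operatorname{tr}\phi(a)+\operatorname{tr}\phi(b)\big).$$

(ii) *If $\phi'$ is $M$-Lipschitz on an interval containing the eigenvalues of $a$ and $b$, then*
$$\operatorname{tr}\phi(b)\le\operatorname{tr}\phi(a)+\langle\phi'(a),b-a\rangle+\tfrac M2\|b-a\|^2 .$$

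*Proof* With eigenvalues in decreasing order, the vector $\log\lambda(P(a)^{1/2}b)$ is majorized by $\log\lambda(a)+\log\lambda(b)$ [13]. Part (i) follows from this and the convexity of $\phi(e^z)$.

For (ii), take spectral decompositions $a=\sum a_ic_i$ and $b=\sum b_jc_j'$. The matrix $(\langle c_i,c_j'\rangle)$ is doubly stochastic. Multiply the inequality
$$\phi(b_j)\le\phi(a_i)+\phi'(a_i)(b_j-a_i)+\tfrac M2(b_j-a_i)^2$$
by $\langle c_i,c_j'\rangle$ and sum over $i$ and $j$. □

## 3 Properties of the finite kernel function and of the test functions

Put $\Psi(v)=\operatorname{tr}\psi(v)$. Since $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$, we have
$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12g(t)^2. \tag{3}$$
We also use the elementary bounds
$$t^2\le2\psi(t)+3,\qquad \psi(0)<R,\qquad tg(t)\le tE(t)\le e^{\sigma-1}/\sigma<R. \tag{4}$$

For $0<z\le\sigma$, define the test function
$$\phi_z(t)=\begin{cases}z^2\log\dfrac z{\sigma t}-z(z-\sigma t),&\sigma t\le z,\\[1mm]0,&\sigma t\ge z,\end{cases}\qquad\qquad\Phi_z(v)=\operatorname{tr}\phi_z(v).$$
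Then $t\phi_z'(t)=-z(z-\sigma t)_+$. Hence $\phi_z$ is nonincreasing and exponentially convex, and $\phi_z''(t)=z^2/t^2$ for $\sigma t<z$.

**Lemma 3.1** *For $0<z\le\sigma$ and $t>0$,*
$$\tfrac12(z-\sigma t)_+^2\le\phi_z(t)\le\frac z{2\sigma t}(z-\sigma t)_+^2, \tag{5}$$
$$\phi_z'(t)g(t)\le-2\sigma e^{\sigma-z}\phi_z(t),\qquad\psi(t)\ge\frac{e^{\sigma-z}}{2\sigma}(z-\sigma t)_+^2. \tag{6}$$

*Proof* We may assume $\sigma t<z$. Then $\phi_z(t)=\int_{\sigma t}^z\frac zy(z-y)\,dy$, which gives (5). Moreover,
$$g(t)\ge e^{\sigma-z}(1+z-\sigma t)-1\ge e^{\sigma-z}(z-\sigma t).$$
Together with (5), this yields the first inequality in (6). Integrating it from $t$ to $z/\sigma$ yields the second. □

We work with either of the two pairs
$$(\zeta,\gamma)=(\tfrac12,20)\qquad\text{or}\qquad(\zeta,\gamma)=(4,\tfrac65),$$
always assuming $\sigma\ge\zeta+\frac12$. Since $z^2e^{-z/2}\le16e^{-2}$, both pairs satisfy
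$$\frac{z^2}{(\zeta-\frac18)^2}\le\gamma e^{(z-\zeta)/2}\qquad(z>0). \tag{7}$$
Put $H=e^{\sigma-\zeta}$. The following set takes the place of the level set:
$$\mathcal T_\zeta=\Big\{v\in\operatorname{int}\mathcal K:\ \Phi_z(v)\le\tfrac1{20}e^{3(z-\zeta)/2}\ \text{ for all }z\in[\zeta,\sigma]\Big\}.$$

**Lemma 3.2** *If $v\in\mathcal T_\zeta$, then $\lambda_{\min}(v)>\zeta/\sigma$ and*
$$\|g(v)\|\le H+\sqrt r+\sqrt{2\Psi(v)} .$$

*Proof* If $\lambda_{\min}(v)\le\zeta/\sigma$, then (5) gives $\Phi_{\zeta+1/2}(v)\ge\frac18>\frac1{20}e^{3/4}$, a contradiction.

For $y\ge0$, Taylor's formula gives
$$(e^y-1)^2=y^2+\int_0^y(8e^{2h}-2e^h)\frac{(y-h)^2}2\,dh .$$
Apply this with $y=\sigma(1-\lambda_i)$ to each eigenvalue $\lambda_i<1$ of $v$, substitute $h=\sigma-z$, and use (5). We obtain
$$\begin{aligned}\sum_i(E(\lambda_i)-1)_+^2&\le2\Phi_\sigma(v)+8\int_\zeta^\sigma e^{2(\sigma-z)}\Phi_z(v)\,dz\\&\le\tfrac1{10}H^{3/2}+\tfrac45\big(H^2-H^{3/2}\big)\le H^2 .\end{aligned}$$
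Finally, $|g(t)|\le(E(t)-1)_++1+|t-1|$, and $\|v-\mathbf e\|^2\le2\Psi(v)$ by (3). □

**Lemma 3.3** *If $v\in\operatorname{int}\mathcal K$ and $\Psi(v)\le R/1400$, then $v\in\mathcal T_\zeta$.*

*Proof* By (6) with $z=\zeta+\frac12$, we have $\psi(\zeta/\sigma)\ge R/(8e^{9/2})>R/1400$. Thus $\lambda_{\min}(v)>\zeta/\sigma$. For $z\in[\zeta,\sigma]$, inequalities (5)–(7) now give
$$\Phi_z(v)\le\frac z\zeta\,\sigma e^{z-\sigma}\Psi(v)\le\frac{\gamma e^\zeta}{1400}e^{3(z-\zeta)/2}.$$
Both pairs satisfy $\gamma e^\zeta\le70$. □

The function $\psi$ is not exponentially convex near zero. For the analysis only, we therefore define $\hat\psi$ by $\hat\psi(1)=0$ and
$$\hat\psi'(t)=t-\hat E(t),\qquad\hat E(t)=\begin{cases}e^{\sigma-1}/(\sigma t),&\sigma t\le1,\\E(t),&\sigma t\ge1.\end{cases}$$
Put $\hat\Psi(v)=\operatorname{tr}\hat\psi(v)$.

**Lemma 3.4** *The function $\hat\psi$ is exponentially convex, equals $\psi$ for $\sigma t\ge1$, and satisfies $\hat\psi'g\le-g^2$. Furthermore,*
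$$\psi\le\hat\psi\le2\psi\quad\text{for }\sigma t\ge\tfrac12,\qquad\quad0<\hat\psi''\le1+4\sigma E\quad\text{for }\sigma t\ge\tfrac38 .$$

*Proof* The function $t\hat E(t)$ is nonincreasing, which gives exponential convexity. The other claims are clear for $\sigma t\ge1$, so let $y=\sigma t\le1$.

We have $\hat E=Ee^{y-1}/y\ge E$, and hence $-\hat\psi'\ge g\ge0$. On $[\frac12,1]$, convexity gives $e^{y-1}/y\le2-y$. There $\hat E-E\le E(1-y)\le g$, so $g\le-\hat\psi'\le2g$. Integration gives $\psi\le\hat\psi\le2\psi$. Lastly, $\hat\psi''=1+\sigma Ee^{y-1}/y^2$, and $e^{y-1}/y^2<4$ on $[\frac38,1]$. □

## 4 Interior-point algorithm for the Cartesian $P_*(\kappa)$-SCLCP

### 4.1 The search directions

We recall the directions used in [5]. A pair $(x,s)$ is strictly feasible if $s=\mathcal A(x)+q$ and $x,s\in\operatorname{int}\mathcal K$. Let $w$ be its Nesterov–Todd scaling point, so that $x=P(w)s$. For $\mu>0$, put
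$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$
The pair is the $\mu$-center if $v=\mathbf e$. The search direction is the unique solution of
$$\Delta s=\mathcal A(\Delta x),\qquad d_x+d_s=g(v). \tag{8}$$
Write $G=\|g(v)\|$, which is $2\delta(v)$ in the notation of [5]. Inequality (62) of [5] states that
$$\|d_x\|^2+\|d_s\|^2\le\omega G^2. \tag{9}$$

A step of size $\alpha$ gives a strictly feasible pair exactly when $v+\alpha d_x$ and $v+\alpha d_s$ lie in $\operatorname{int}\mathcal K$. The new scaled point $v_+$ then has the same eigenvalues as $(P(v+\alpha d_x)^{1/2}(v+\alpha d_s))^{1/2}$; see Section 5.2 of [5].

### 4.2 The algorithm and the step sizes

The input consists of $\tau\ge1$, $\varepsilon>0$, $\theta\in(0,1)$, and a strictly feasible pair with $\Psi(v^0)\le\tau$ at $\mu^0=\langle x^0,s^0\rangle/r$. While $r\mu\ge\varepsilon$, the algorithm performs the following *outer iteration*.

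1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(v)>\tau$, solve (8), choose $\alpha>0$, and replace $(x,s)$ by $(x+\alpha\Delta x,s+\alpha\Delta s)$.

We count the inner iterations, also called steps. The *default step size* of [5] and our *damped step size* are, respectively,
$$\tilde\alpha=\frac1{8\sigma\omega G}\qquad\text{and}\qquad\hat\alpha=\min\Big\{\tilde\alpha,\ \frac{e^\sigma}{200\,\sigma\omega G^2}\Big\}.$$

## 5 Analysis of the algorithm

### 5.1 The effect of a barrier update

Put
$$\beta=(1-\theta)^{-1/2},\qquad L=\frac{2\tau+3r}{2(1-\theta)} .$$
An update of $\mu$ replaces $v$ by $\beta v$.

**Lemma 5.1** *If $v\in\mathcal T_\zeta$, then $\beta v\in\mathcal T_\zeta$. If $\Psi(v)\le\tau$, then $\Psi(\beta v)\le L$.*

*Proof* The first claim holds because every $\phi_z$ is nonincreasing. For the second, $\psi(\beta t)\le\psi(t)+\frac12(\beta^2-1)t^2$. By (4), $\Psi(\beta v)\le\tau+(\beta^2-1)(\tau+\frac32r)\le L$. □

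### 5.2 The effect of an inner iteration

The next lemma is the main ingredient of the upper bounds.

**Lemma 5.2** *Let $v\in\mathcal T_\zeta$ and $\Psi(v)\ge1$. Suppose that*
$$0<\alpha\le\tilde\alpha\qquad\text{and}\qquad\alpha\sigma\omega G^2\le\frac H{5\gamma}. \tag{10}$$
*Then the new iterate is strictly feasible, $v_+\in\mathcal T_\zeta$, and*
$$\hat\Psi(v_+)\le\hat\Psi(v)-\tfrac15\alpha G^2 .$$

*Proof* By (9), both $\|\alpha d_x\|$ and $\|\alpha d_s\|$ are at most $1/(8\sigma)$. By Lemma 3.2, the eigenvalues of $v+\alpha d_x$ and $v+\alpha d_s$ are therefore at least
$$t_*:=\lambda_{\min}(v)-\frac1{8\sigma}>\frac{\zeta-\frac18}\sigma>0 .$$
This proves strict feasibility. By (3) we have $G\ge\sqrt2$, and so
$$E(t_*)\le e^{1/8}(1+G)\le2G. \tag{11}$$

Let $\phi$ be exponentially convex, with $\phi'$ being $M$-Lipschitz on $[t_*,\infty)$. Lemma 2.1, (8) and (9) give
$$\operatorname{tr}\phi(v_+)\le\operatorname{tr}\phi(v)+\frac\alpha2\langle\phi'(v),g(v)\rangle+\frac M4\omega\alpha^2G^2. \tag{12}$$

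Fix $z\in[\zeta,\sigma]$ and put $\rho=\alpha\sigma e^{\sigma-z}$. If $\rho>1$, then $E(z/\sigma)>8G$, so $z/\sigma<t_*$ by (11). Thus $\phi_z$ vanishes on $[t_*,\infty)$, and (12) gives $\Phi_z(v_+)=0$.

If $\rho\le1$, apply (12) to $\phi_z$ with $M=\sigma^2\gamma e^{(z-\zeta)/2}$, which is valid by (7). Using (6) and (10), we get
$$\Phi_z(v_+)\le(1-\rho)\Phi_z(v)+\rho\cdot\tfrac1{20}e^{3(z-\zeta)/2}\le\tfrac1{20}e^{3(z-\zeta)/2}.$$
Hence $v_+\in\mathcal T_\zeta$.

Finally, by Lemma 3.4 and (11), we may apply (12) to $\hat\psi$ with $M=9\sigma G$. Since $\alpha\le\tilde\alpha$,
$$\hat\Psi(v_+)-\hat\Psi(v)\le\big(-\tfrac12+\tfrac9{32}\big)\alpha G^2\le-\tfrac15\alpha G^2 .$$
This is the last assertion. □

## 6 Complexity of the algorithm

### 6.1 Upper bounds

For $\varepsilon\le r\mu^0$, there are at most $1+\theta^{-1}\log(r\mu^0/\varepsilon)$ outer iterations. The next two theorems apply to every Cartesian $P_*(\kappa)$-SCLCP. Their assumption on the start holds in particular at the $\mu^0$-center.

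**Theorem 6.1** *Let $\Psi(v^0)\le\min\{\tau,R/1400\}$ and $\sigma\ge6+\frac12\log L$. With the default step size, all iterates are strictly feasible, and each outer iteration has at most $80\sigma\omega\sqrt L$ steps.*

*Proof* Take $(\zeta,\gamma)=(4,\frac65)$. Then $H\ge e^2\sqrt L$, and $\hat\Psi=\Psi$ on $\mathcal T_4$. We show inductively that every step starts with $v\in\mathcal T_4$ and $\Psi(v)\le L$. Lemmas 3.3 and 5.1 deal with the start and the updates.

At such a point, Lemma 3.2 and $r\le\frac23L$ give
$$G\le H+\tfrac94\sqrt L\le\tfrac43H .$$
Therefore $\tilde\alpha\sigma\omega G^2=G/8\le H/6=H/(5\gamma)$, and Lemma 5.2 continues the induction.

By that lemma and (3), each step lowers $\Psi$ by at least $\sqrt\Psi/(40\sigma\omega)$. It thus lowers $\sqrt\Psi$ by at least $1/(80\sigma\omega)$. □

**Theorem 6.2** *Let $\Psi(v^0)\le\min\{\tau,R/1400\}$, and let $\sigma\ge1$ be arbitrary. With the damped step size, all iterates are strictly feasible, and each outer iteration has at most*
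$$\sigma\omega\big(80\sqrt{2L}+2000\,Le^{-\sigma}\big)$$
*steps.*

*Proof* Take $(\zeta,\gamma)=(\frac12,20)$. The step $\hat\alpha$ satisfies (10), because $e^\sigma/200\le H/100$. By Lemmas 3.3, 5.1 and 5.2, all scaled iterates lie in $\mathcal T_{1/2}$.

By Lemma 3.4 and (3), we have $\hat\Psi\le2L$ after each update, and $G^2\ge2\Psi\ge\hat\Psi$ throughout. A step with $\hat\alpha=\tilde\alpha$ lowers $\hat\Psi^{1/2}$ by at least $1/(80\sigma\omega)$. Any other step lowers $\hat\Psi$ by at least $e^\sigma/(1000\sigma\omega)$. Adding the two counts proves the bound. □

### 6.2 A lower bound for arbitrary step sizes

For the rest of Section 6 we assume that
$$\theta\text{ is fixed},\qquad1\le\tau\le r,\qquad0<\varepsilon\le1,\qquad r\ge r_0(\theta), \tag{13}$$
and that the algorithm starts at the center with $\mu^0=1$. All constants depend only on $\theta$, unless stated otherwise.

Put $\eta=\theta/8$, so that $\beta(1-\eta)\ge1+2\eta$. Let $J$ be the least integer with $\beta^{J-1}\ge3$. We take $r_0$ large enough that the algorithm cannot stop before completing $J$ outer iterations.

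Let $m=r-2$ and $B^2=(1+4\kappa)m/2$. On $\mathcal V=\mathbf S^2\times\mathbf R^m$, with $\bar y=\frac1m\sum_jy_j$, define
$$\mathcal A(X,y)=\left(\begin{pmatrix}X_{22}&X_{12}-2B\bar y\\X_{12}-2B\bar y&-X_{11}\end{pmatrix},\ y\right),\qquad q=\left(\begin{pmatrix}0&0\\0&2\end{pmatrix},\ 0\right). \tag{14}$$
The scalar blocks have the products $y_j^2$. The matrix block has the product
$$2X_{12}(X_{12}-2B\bar y)\ge-2B^2\bar y^2\ge-(1+4\kappa)\|y\|^2 .$$
Hence (1) holds. The problem does not depend on $\sigma$, $\theta$, $\tau$ or $\varepsilon$.

Consider the points with
$$y_1=\cdots=y_m=\bar y>0,\qquad X=\begin{pmatrix}1&B\bar y\\B\bar y&B^2\bar y^2+U\end{pmatrix},\qquad U>0. \tag{15}$$
The matrix block of $s$ is then the adjugate $S=\operatorname{adj}X$, so $XS=UI$. Thus $v$ has the eigenvalue $u=\sqrt{U/\mu}$ twice and the eigenvalue $\nu=\bar y/\sqrt\mu$ with multiplicity $m$. The starting center has $\bar y=U=1$.

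**Lemma 6.3** *On problem* (14), *every strictly feasible iterate has the form* (15). *A step of size $\alpha$ gives*
$$\nu_+=\nu+\tfrac\alpha2g(\nu),\qquad u_+^2=u^2+\alpha ug(u)-B^2(\nu_+-\nu)^2. \tag{16}$$

*Proof* Put $\Delta y_j=\Delta\bar y=\frac12\sqrt\mu\,g(\nu)$ and
$$\Delta X=\begin{pmatrix}0&B\Delta\bar y\\B\Delta\bar y&2B^2\bar y\Delta\bar y+\mu ug(u)\end{pmatrix}.$$
We check that this solves (8). The scalar blocks clearly do, and (14) gives $\Delta S=\operatorname{adj}\Delta X$.

The scaling point of the matrix block is $W=X/\sqrt U$, and $\det W=1$. Hence $d_s=W^{1/2}\Delta SW^{1/2}/\sqrt\mu$ is the adjugate of $d_x=W^{-1/2}\Delta XW^{-1/2}/\sqrt\mu$. It follows that
$$d_x+d_s=(\operatorname{tr}d_x)I=\frac{\operatorname{tr}(S\Delta X)}{\mu u}I=g(u)I .$$
So this is the search direction. Expanding $\det(X+\alpha\Delta X)$ gives (16). □

In the next two lemmas the step sizes are arbitrary positive numbers that preserve strict feasibility. They need not decrease $\Psi$. Since $m\ge r/2$, (3) shows that every outer iteration ends with
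$$|\nu-1|\le2\sqrt{\tau/r}\le2. \tag{17}$$
Put $c_0=(\eta/(24\beta))^2$.

**Lemma 6.4** *Suppose that $\min\{\tau,R\}\le c_0r$. Immediately before each update of $\mu$, we have $\nu\ge1-\eta$ and $u^2\le72R$.*

*Proof* If $\tau\le4R$, then $\tau\le4c_0r$. The claims follow from (17) and from $u^2\le2\psi(u)+3\le\tau+3$.

Now let $\tau>4R$, so that $R\le c_0r$. By (17), it suffices to show that
$$1-\eta\le\nu\le3\beta,\qquad u^2\le8R\nu^2 \tag{18}$$
holds throughout. It holds at the start, and updates preserve it by (17). Consider a step, and put $d=\nu_+-\nu$. We claim that
$$u_+^2+\tfrac12B^2d^2\le\max\{u^2,2R\}. \tag{19}$$

For $u\ge1$, this follows from (16) because $g(u)\le0$. For $u<1$, we have $m\psi(\nu)>\tau-2R>2R$. Then $mg(\nu)^2>4R$ by (3), so $B^2d^2\ge\alpha^2R/2$. By (4),
$$\alpha ug(u)\le\alpha R\le R+\tfrac14\alpha^2R\le R+\tfrac12B^2d^2,$$
and (19) again follows from (16).

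From (18), (19) and $B^2\ge r/4$, we get $d^2\le576\beta^2R/r\le\eta^2$. Since $d$ has the sign of $1-\nu$, the bounds on $\nu$ persist, and $\nu_+\ge\frac12\max\{\nu,1\}$.

If $u<\nu$, then (19) gives $u_+^2\le2R\max\{\nu,1\}^2\le8R\nu_+^2$. If $u\ge\nu$, we use that $g(t)/t$ is decreasing:
$$\frac{u_+^2}{u^2}\le1+\alpha\frac{g(u)}u\le1+\alpha\frac{g(\nu)}\nu\le\frac{\nu_+^2}{\nu^2}.$$
In both cases (18) is preserved. □

**Lemma 6.5** *Suppose that $\min\{\tau,R\}\le c_0r$. Starting from any update of $\mu$, let $\Lambda$ be the running sum of $\nu-\nu_+$ over the subsequent steps.*

(i) *Until $\Lambda$ first reaches $\eta$, fewer than $J$ further outer iterations are completed, $\nu>1+\eta$, and $u^2\le74\beta^{2J}R$.*

(ii) *At least $c_1\omega r/R$ steps are needed for $\Lambda$ to reach $\eta$, where $c_1=\eta^2\beta^{-2J}/300$.*

*Proof* By Lemma 6.4, the first of these updates leaves $\nu\ge1+2\eta$. As long as $\Lambda<\eta$, it follows inductively that all steps decrease $\nu$ and that, after the $i$th update,
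$$\nu\ge\beta^{i-1}(1+2\eta-\Lambda)>\beta^{i-1}(1+\eta).$$
By (17), the $J$th outer iteration cannot end during this time.

Consider the first $K$ steps, all starting with $\Lambda<\eta$, and let $d_1,\dots,d_K>0$ be the decreases of $\nu$. Since $|g(\nu)|\ge\eta$ by (3), the step sizes satisfy $\alpha_i\le2d_i/\eta$.

Let $\bar\mu$ be the value of $\mu$ before the first update. During these steps, $\beta^{-2J}\bar\mu\le\mu\le\bar\mu$. Updates do not change $U=\mu u^2$. Hence (4), (16) and Lemma 6.4 give
$$0<\frac U{\bar\mu}\le72R+\frac{2R\Lambda}\eta-\beta^{-2J}B^2\sum_{i=1}^Kd_i^2 .$$
If $\Lambda<\eta$, this gives the bound on $u^2$ in (i). If $\Lambda\ge\eta$, then $\sum d_i^2\ge\Lambda^2/K$ yields
$$K\ge\frac{\beta^{-2J}B^2\eta\Lambda}{74R}\ge\frac{c_1\omega r}R,$$
because $B^2\ge\omega r/4$. □

**Theorem 6.6** *Assume* (13), *and let $\kappa\ge0$, $\sigma\ge1$ and $\min\{\tau,e^\sigma/\sigma\}\le c_0r$. On problem* (14), *every strictly feasible run from the center needs*
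$$\Omega\Big((1+2\kappa)\,\sigma e^{-\sigma}\,r\log\frac r\varepsilon\Big)$$
*steps to terminate, whatever positive step sizes it uses.*

*Proof* A terminating run has at least $\log(r/\varepsilon)/(2\log\beta)$ outer iterations, and at least $J$. By Lemma 6.5, any $J$ consecutive ones contain at least $c_1\omega r/R$ steps. □

For $\tau\le c_0r$, the theorem covers every $\sigma$. In that range no step-size rule gives this algorithm a sublinear dependence on $\kappa$, such as the one that [9] achieves on the orthant by a different method.

**Corollary 6.7** *Assume* (13) *and $1\le\sigma\le\frac12\log r+C$. The best worst-case number of steps that a step-size rule can achieve on centrally started Cartesian $P_*(\kappa)$-SCLCPs of rank $r$ is*
$$\Theta\Big((1+2\kappa)\,\sigma e^{-\sigma}\,r\log\frac r\varepsilon\Big).$$
*Here $r_0$ and the implied constants depend only on $\theta$ and $C$.*

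*Proof* We have $L=\Theta(r)$ and $\sqrt r\le e^Cre^{-\sigma}$, so Theorem 6.2 gives the upper bound. For large $r$ we have $R\le e^C\sqrt r\le c_0r$, so Theorem 6.6 gives the lower bound. □

### 6.3 Failure of the default step size

**Theorem 6.8** *There is $c_2=c_2(\theta)>0$ with the following property. Assume* (13), *$\kappa\ge0$ and $e^\sigma\le c_2\sqrt r$. On problem* (14), *the default-step algorithm started at the center produces an iterate that is not strictly feasible.*

*Proof* Suppose that all iterates are strictly feasible. For small $c_2$ we have $R\le c_0r$, so Lemma 6.5 applies from the first update. While $\Lambda<\eta$, part (i) gives
$$|g(u)|\le\max\{e^\sigma,u\}\le9\beta^Je^\sigma\le\eta\sqrt m\le\sqrt m\,|g(\nu)|,$$
again for small $c_2$. Hence $G^2\le3mg(\nu)^2$, and each default step decreases $\nu$ by
$$\frac{|g(\nu)|}{16\sigma\omega G}\ge\frac1{28\sigma\omega\sqrt r}.$$
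Thus $\Lambda$ reaches $\eta$ within $5\sigma\omega\sqrt r$ steps. By part (ii), it needs at least $(c_1/c_2)\sigma\omega\sqrt r$ steps. This is impossible if $c_2<c_1/5$. □

Since $L=\Theta(r)$, Theorems 6.1 and 6.8 place the threshold at $\frac12\log r+O(1)$, uniformly in $\kappa$.

**Corollary 6.9** *Assume* (13). *For every $\sigma\ge1$, the centrally started default-step algorithm on problem* (14) *either loses strict feasibility or needs $\Omega((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$ steps.*

*Proof* By Theorem 6.8, we may assume $\sigma=\Omega(\log r)$. Since $G\ge\sqrt m|g(\nu)|$, a default step changes $\nu$ by at most $1/(16\sigma\omega\sqrt m)$. It decreases $\nu$ only when $\nu>1$, so it decreases $\log\bar y$ by at most $1/(8\sigma\omega\sqrt m)$. Initially $\bar y=1$, and (17) gives $\bar y\le3\sqrt{\varepsilon/r}$ at termination. □

**Remark** For $\kappa=0$, these lower bounds hold on every nonpolyhedral symmetric cone of rank $r$. A Jordan frame and one nonzero element of an off-diagonal Peirce space span a subalgebra isomorphic to $\mathbf S^2\times\mathbf R^{r-2}$, with the same identity and trace. Composing (14) with the orthogonal projection onto this subalgebra gives a monotone problem on the whole algebra. The directions computed in the subalgebra solve (8), so the iterates are unchanged.

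### 6.4 The nonnegative orthant

On the orthant we replace the semidefinite block by a short chain of scalar pairs, each of which folds the range of the preceding one. Up to signs, the matrix of this chain is the triangular matrix of Murty [14].

**Theorem 6.10** *There is $c=c(\theta)>0$ with the following property. Assume* (13), *$\kappa\ge0$ and*
$$e^\sigma\log(2\sigma\omega)\le c\sqrt r .$$
*Then there is a $P_*(\kappa)$ problem over $\mathbf R^r_+$ on which the centrally started default-step algorithm produces an iterate that is not strictly feasible.*

*Proof* *The problem.* Put
$$\ell=\frac1{\sigma\sqrt\omega},\qquad c_3=\frac1{16(96\beta)^2},\qquad k=\lceil C\log(2\sigma\omega)\rceil,\qquad h_j=\Big(\frac43\Big)^{k-j}\frac\ell{300\beta}.$$
Choose $C=C(\theta)$ so large that $h_0\ge k/(2c_3\ell)$. By taking $c$ small, we can make $\xi=ke^\sigma/\sqrt r$ as small as we wish. In particular, $m:=r-k\ge r/2$. In this proof, $B=\sqrt{\omega m}$.

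The variables are $x_1,\dots,x_k$ and $y\in\mathbf R^m$, and the slack of $y_i$ is $y_i$ itself. Write $a_j=x_j-s_j$ and $b_j=x_j+s_j$. The equations
$$a_1=2B(\bar y-1),\qquad a_{j+1}=b_j-h_j\quad(1\le j<k)$$
define $s_1,\dots,s_k$ recursively as affine functions of $(x,y)$. Every direction satisfying their homogeneous version has
$$\sum_{j=1}^k\Delta x_j\Delta s_j=\tfrac14\big((\Delta b_k)^2-(\Delta a_1)^2\big)\ge-\omega\|\Delta y\|^2. \tag{20}$$
Hence (1) holds. The starting center is given by $y_i=1$ and $b_j=(a_j^2+4)^{1/2}$. The entries of $y$ remain equal, and $\nu=\bar y/\sqrt\mu$ obeys (17) and the first equation of (16).

*Bounds along the run.* Let $n_0=2\lceil k/(c_3\ell^2)\rceil$, and suppose that strict feasibility is not lost within $n_0$ steps. In each step,
$$\tilde\alpha|\Delta a_1|=\frac{\ell\sqrt\mu}8\cdot\frac{\sqrt m|g(\nu)|}G\le\frac\ell8. \tag{21}$$
During these steps, therefore, $|a_1|\le k/(2c_3\ell)\le h_0$ and $|\bar y-1|=O(\xi)\le\eta$. It follows from (17) that each of them starts with
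$$1+\eta\le\nu\le3\beta\qquad\text{and}\qquad\sqrt\mu\ge\frac1{6\beta}.$$
In the same way, $\sqrt\mu\ge\frac16$ whenever an outer iteration ends, so the algorithm does not stop during this time.

Put $Q=\sum_{j\le k}x_js_j$, which initially equals $k$. Consider a step starting with $Q\le2k$. Then
$$\sum_{j\le k}|g(v_j)|\le ke^\sigma+\sqrt{kQ/\mu}=O(\xi\sqrt r).$$
For small $\xi$, this gives $G\le2\sqrt m|g(\nu)|$. By (21) and $G\ge\eta\sqrt m$,
$$\tilde\alpha|\Delta a_1|\ge\frac\ell{96\beta},\qquad\tilde\alpha=O\Big(\frac1{\sigma\omega\sqrt r}\Big). \tag{22}$$

On the chain, (8) reads $b_j\Delta b_j-a_j\Delta a_j=2\mu v_jg(v_j)$. We have $b_j\ge|a_j|$ and $b_j\ge2\sqrt\mu\,v_j$. With $\pi=\prod_j(|a_j|/b_j)\le1$, it follows that
$$\tilde\alpha|\Delta b_k|\le\pi\tilde\alpha|\Delta a_1|+\tilde\alpha\sqrt\mu\sum_{j\le k}|g(v_j)|=\pi\tilde\alpha|\Delta a_1|+O(\xi\ell). \tag{23}$$
By (4) and (22), $\tilde\alpha\mu\sum_{j\le k}v_jg(v_j)\le\tilde\alpha kR=O(\xi\ell^2)$. Together with (20), this gives
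$$Q_+-Q\le\tfrac14\tilde\alpha^2\big((\Delta b_k)^2-(\Delta a_1)^2\big)+O(\xi\ell^2). \tag{24}$$
In particular, no such step increases $Q$ by more than $O(\xi\ell^2)$.

*Decrease over two steps.* At an iterate with $\pi>\frac23$, we have $b_j<\frac32|a_j|$ for all $j$. Starting from $|a_1|\le h_0$, induction gives $0<b_j<2h_j$ and $|a_{j+1}|\le h_j$. So $0<b_k<2h_k$ at such an iterate.

Now take two consecutive steps. If one of them starts with $\pi\le\frac23$, then by (23) it satisfies
$$\tilde\alpha|\Delta b_k|\le\tfrac23\tilde\alpha|\Delta a_1|+O(\xi\ell).$$
Otherwise the first step changes $b_k$ by less than $2h_k$, and by (22) it satisfies the same inequality. In either case, (21), (22) and (24) show that the two steps together change $Q$ by at most
$$-\frac5{36}\Big(\frac\ell{96\beta}\Big)^2+O(\xi\ell^2)\le-c_3\ell^2,$$
provided $\xi$ is small.

By induction over pairs of steps, the condition $Q\le2k$ persists, and $Q\le0$ after $n_0$ steps. This contradicts strict feasibility. □

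For fixed $\kappa$, the hypothesis of Theorem 6.10 holds when $\sigma\le\frac12\log r-\log\log\log r-C(\theta,\kappa)$.

## 7 Conclusions and remarks

For large updates and a central start, the coefficient $2$ in the requirement $\sigma\ge2\log r+O(1)$ of [3, 5] can be lowered to $\frac12$, and no further if the default step size is kept. Smaller values of $\sigma$ can be used with shorter steps. Their exact worst-case cost is $\Theta((1+2\kappa)\sigma e^{-\sigma}r\log\frac r\varepsilon)$, so choosing $\sigma$ at or below the threshold never improves the order of (2).

Two questions are not settled here. On the orthant, a gap of $\log\log\log r+O(1)$ remains between Theorems 6.1 and 6.10 for fixed $\kappa$. Also, when $\sigma$ is well above $\frac12\log r$, the lower bound of Theorem 6.6 no longer matches our upper bounds, and it does not exclude gains from steps longer than the default one.
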